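\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inapp}[1]{~\textit{(Proof in Appendix~\ref{#1}.)}}

\title{The Price of Controllability: A Square-Root Width Law for\\
Pareto Front Learning under Split Feasibility Conditions}
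\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much extra width a multi-task network needs for
Controllable Pareto Front Learning (CPFL). A hypernetwork maps
preference vectors continuously to network weights. We require its
output to be feasible at every preference, and as good, up to an
arbitrarily small error, as the best feasible network of the original
width. For $m$ tasks with a shared trunk, affine heads and Chebyshev
scalarization, the worst-case widening factor is $\Theta(\sqrt m)$.
A factor $14\sqrt m$ always suffices, whereas no factor below
$\lceil\sqrt m\,\rceil$ guarantees any finite approximation ratio.
For linear scalarization the factor is exactly $m$, the cost of giving
each task its own network. For weighted $p$-norm scalarization and
approximation ratio $\alpha$, it is
$\Theta(\min\{m,\sqrt{m/(1-\alpha^{-p})}\})$.
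The upper bounds use stable committees from voting theory and require
no convexity in the weights. The lower bounds use Brouwer's theorem
and hold for hypernetworks of every size. The Chebyshev hypernetwork
has $O(m^2)$ hidden units. When assembled from $\tilde O(m/\delta)$
runs of any single-preference training method that returns feasible
networks, it is feasible at all preferences and matches that method
on a $1-\delta$ fraction of them.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[nosep]
\item Matching width bounds for constrained CPFL with neural target networks.
\item Chebyshev scalarization costs a factor $\Theta(\sqrt m)$, and linear scalarization a factor $m$.
\item All Chebyshev preferences can be served from $m+O(\sqrt m)$ trained networks.
\item A training guarantee that is polynomial in the number of objectives.
\end{itemize}

\medskip\noindent\textbf{Keywords:} Multi-objective optimization;
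Controllable Pareto front learning; Split feasibility problem;
Hypernetwork; Stable committee; Fixed-point theorem

\section{Introduction}\label{sec:intro}

Multi-objective optimization describes the compromises available among
competing criteria. In multi-task learning the criteria are the losses
of $m$ tasks, which compete for the capacity of a shared trunk
\citep{sener2018}. Different priorities among the tasks may therefore
call for very different weights.

\emph{Controllable Pareto Front Learning} (CPFL) aims to avoid
retraining whenever the priorities change. A hypernetwork receives a
preference vector and returns the weights of a target network
\citep{lin2020,navon2021,tuan2023}. \citet{tuan2024} added a split
feasibility condition, which confines the loss vector to a prescribed
region $Q$. \citet{hoang2026} formulated the problem at each preference
as a Bi-Level Scalarized Split Problem (BSSP), and proved convergence of
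a penalty method for convex objectives under a zero-gap condition.
Their hypernetwork training scheme is a heuristic, and they leave the
non-convex regime and the case of many objectives open.

Any guarantee in that regime must first settle whether a good
hypernetwork exists. Hyper-MLP and HyperTrans, the architectures used
in these works, are continuous maps, while the minimizers of a
non-convex problem can jump as the preference varies. Existing
justifications do not address this difficulty. \citet{navon2021} and
\citet{tuan2023} obtain a smooth solution map only locally, and
\citet{tuan2024} invoke universal approximation of continuous maps.
The representation theorems for Pareto manifold learning
\citep{dimitriadis2023,chen2024} assume a continuous family of optimal
predictors and do not bound the width.

Work on mode connectivity suggests that spare width helps. A unit with
zero outgoing weights can be rewritten without changing the
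predictions, and this produces low-loss paths between networks
\citep{freeman2017,kuditipudi2019}. \citet{kuditipudi2019} also show
that such paths need not always exist. CPFL requires an entire
$(m-1)$-dimensional family of networks, with an objective that changes
along the family. Widening by a factor $m$ trivially suffices, because
each task can then have a private trunk, but this gives up the benefit
of sharing. To our knowledge, \emph{neither a sublinear upper bound nor
a lower bound growing with $m$ was known for this factor}.

We determine the factor up to absolute constants. The answer depends on
the scalarization, and for the Chebyshev scalarization of the BSSP it is
$\sqrt m$. For the upper bound we regard tasks as voters and trained
networks as candidates. By the stable committee theorem of
\citet{jiang2020}, which builds on \citet{cheng2020}, some
$O(\sqrt m)$ networks have the property that no other candidate improves
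on all of them for more than $O(\sqrt m)$ tasks. We keep these networks
loaded at all times. At any preference, only $O(\sqrt m)$ tasks then
need a specialist network, and the specialists can be exchanged
continuously. Serving each objective by the best member of a small set
is also the idea behind the set scalarization of \citet{lin2025}, which
optimizes that set for a given preference.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
\item \textbf{The square-root law.}
For Chebyshev scalarization, the worst-case widening factor lies between
$\lceil\sqrt m\,\rceil$ and $14\sqrt m$ (Theorem~\ref{thm:cheb}). The
lower bound uses ordinary squared loss and a sphere constraint. In
particular, even for two tasks, no training rule for a continuous
hypernetwork can guarantee feasibility and optimality at all preferences
without widening the target.

\item \textbf{The effect of the scalarization.}
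We determine the order of the factor for every weighted $p$-norm and
every approximation ratio (Theorem~\ref{thm:lp}). At ratio one it equals
$m$ for every finite $p$, so Chebyshev scalarization is the only member
of this family that retains a benefit from sharing in the worst case.

\item \textbf{Training with many non-convex objectives.}
Our hypernetwork can be assembled from a number of training runs that is
nearly linear in $m$, and these runs need not find global or local minima
(Theorem~\ref{thm:train}). For hypernetworks of polynomial hidden
dimension, its width is optimal up to $O(\sqrt{\log m})$ even if success
is required only on most preferences (Theorem~\ref{thm:typical}).
\end{enumerate}

\noindent\textit{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and
define the widening factor. Section~\ref{sec:width} gives the algorithm
and the width theorems. Section~\ref{sec:train} treats sampled
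preferences, and Section~\ref{sec:conclusion} discusses what remains
open. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge2$, $[m]=\{1,\dots,m\}$, and
$\Delta=\{r\in\R^m_+:\sum_i r_i=1\}$. Inequalities between vectors are
componentwise, $t_+=\max\{t,0\}$, and $\supp r=\{i:r_i>0\}$.

\begin{definition}[Target network]
Fix an input dimension $n$ and a depth $L$. A \emph{network of width $W$}
consists of a \emph{trunk}, with $L$ fully connected ReLU layers of $W$
units each, and $m$ affine \emph{heads} reading the last layer. Its
parameter space is $\Theta_W$. The output of head $i$, which may be a
vector, is $g_i(\cdot\,;\theta)$. The task losses are
$\bl(\theta)=(\ell_1(\theta),\dots,\ell_m(\theta))$.
\end{definition}

Placing $k$ trunks of width $q$ side by side, with zero weights between
them, gives a trunk of width $kq$. The upper bounds use no other
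property of the trunk, so they apply to convolutional trunks as well.

\begin{definition}[Weighted $p$-norm scalarization]
For a reference point $z\in\R^m$, $r\in\Delta$ and $1\le p\le\infty$, let
\[
 s_p(y,r):=\bigl\|\bigl(r_i\,(y_i-z_i)_+\bigr)_{i\in[m]}\bigr\|_p .
\]
For $y\ge z$, this is linear scalarization when $p=1$ and Chebyshev
scalarization when $p=\infty$.
\end{definition}

\begin{definition}[Downward hull]
For $Q\subset\R^m$, put $Q^+:=Q-\R^m_+$, as in \citet{hoang2026}. Thus
$y'\le y\in Q^+$ implies $y'\in Q^+$.
\end{definition}

\begin{definition}[Pools, committees and specialists]
A \emph{pool} is a finite nonempty set $\cJ$ of networks, and a
\emph{committee} is a nonempty subset $\cB\subset\cJ$. A network $\theta$
\emph{beats $\cB$ on task $i$} if
$\ell_i(\theta)<\min_{\theta'\in\cB}\ell_i(\theta')$. A \emph{specialist}
for task $i$ is a minimizer of $\ell_i$ over $\cJ$.
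\end{definition}

The lower bounds use the following approximation theorem.

\begin{lemma}[{\citealp[Theorem~1]{kim2024}}]\label{lem:uat}
For $q\ge2$, scalar-valued ReLU networks of width $q$ and arbitrary depth
are dense in $L^2$ of any cube in $\R^q$.
\end{lemma}

\section{Problem formulation}\label{sec:problem}

\subsection{The scalarized split problem for neural networks}

An \emph{instance} consists of $n$, $L$, a base width $q$, the losses,
the reference point $z$ and the region $Q$, subject to the following
conditions.

\begin{assumption}\label{ass:all}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=2pt]
\item\label{A1} $\ell_i(\theta)=\mathcal R_i(g_i(\cdot\,;\theta))$ for a
real-valued convex functional $\mathcal R_i$.
\item\label{A2} $z\le\bl(\theta)$ for all $\theta\in\Theta_q$.
\item\label{A3} The feasible set
$\cX:=\{\theta\in\Theta_q:\bl(\theta)\in Q^+\}$ is nonempty.
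\end{enumerate}
\end{assumption}

Condition~\ref{A1} asks for convexity in the predictions only. It covers
squared loss and cross-entropy, for empirical or population risks.
Condition~\ref{A2} holds for the ideal point. The region $Q$ need not be
convex or closed. After translating the losses and $Q$, we assume $z=0$.
For a preference $r$, let
\begin{equation}\label{eq:value}
 \varphi_p^*(r):=\inf_{\theta\in\cX}s_p(\bl(\theta),r).
\end{equation}
For $p=\infty$, this is the optimal value of the BSSP of
\citet{hoang2026}.

\subsection{From one preference to all preferences}

\begin{definition}[Price of controllability]
A \emph{hypernetwork with target width $W$} is a continuous map
$h\colon\Delta\to\Theta_W$. For $\alpha\ge1$ and $\varepsilon>0$, it is
\emph{$(\alpha,\varepsilon)$-optimal} if
\begin{equation}\label{eq:optimal}
 \bl(h(r))\in Q^+\quad\text{and}\quad
 s_p(\bl(h(r)),r)\le\alpha\,\varphi_p^*(r)+\varepsilon
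 \qquad\text{for all }r\in\Delta .
\end{equation}
The \emph{price of controllability} $\kappa_p(m,\alpha)$ is the infimum
of the numbers $\kappa\ge1$ such that every instance with $m$ tasks has,
for every $\varepsilon>0$, an $(\alpha,\varepsilon)$-optimal hypernetwork
with target width at most $\kappa q$.
\end{definition}

Without continuity the price would be one, since we could
solve~\eqref{eq:value} separately for each $r$.

\section{Algorithm and width analysis}\label{sec:width}

\subsection{The committee--specialist algorithm}

Fix a pool $\cJ\subset\cX$, a committee $\cB$, and specialists
$\theta^1,\dots,\theta^m$. Write
\begin{equation}\label{eq:bc}
 b_i:=\min_{\theta\in\cB}\ell_i(\theta),\qquad
 c_i:=\ell_i(\theta^i)\le b_i .
\end{equation}
For an integer $K\ge1$, the target network will contain the $|\cB|$
committee trunks and $2K-1$ further trunks, called \emph{slots}. It is
controlled by a vector in
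\[
 A_K:=\Bigl\{a\in[0,2]^m:\ \sum_{i}\min\{a_i,1\}\le K\Bigr\}.
\]
As $a_i$ rises from $0$ to $1$, task $i$ reserves room among the slots.
As it rises from $1$ to $2$, the specialist is loaded and then switched
on. For $i\in[m]$ and $j\in[2K-1]$, put
\[
 \xi_i:=\sum_{l\le i}\min\{a_l,1\},\qquad
 u_{ij}:=\min\bigl\{(a_i-1)_+,\ (1-|2\xi_i-1-j|)_+\bigr\},
\]
and $w_{ij}:=\min\{1,(2u_{ij}-\tfrac12)_+\}$. The network $H(a)$, of
width $(|\cB|+2K-1)q$, is defined as follows.
\begin{itemize}[itemsep=2pt]
\item The committee trunks have their original, fixed parameters.
\item Slot $j$ has parameters
$\sum_i\min\{1,4u_{ij}\}\operatorname{trunk}(\theta^i)$.
\item Head $i$ is a weighted sum of existing heads. It applies head $i$
of $\theta^i$ to slot $j$ with weight $w_{ij}$. With weight
$1-\sum_jw_{ij}$, it applies head $i$ of a fixed committee member
attaining $b_i$ to that member's trunk.
\end{itemize}

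\begin{algorithm}[H]
\caption{Committee--specialist hypernetwork for Chebyshev scalarization}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a pool $\cJ\subset\cX$ and a tolerance $\varepsilon>0$.
\STATE $D\leftarrow\lfloor\tfrac72\sqrt m\rfloor$;
\STATE choose a committee $\cB$ with $|\cB|\le7\sqrt m$ that no member of
$\cJ$ beats on more than $D$ tasks (Lemma~\ref{lem:committee} with
$t=2\sqrt m$);
\STATE choose specialists, compute~\eqref{eq:bc}, and form $H$ with $K=D$;
\STATE $\tau(r)\leftarrow$ the $(D+1)$-th largest of $r_1b_1,\dots,r_mb_m$,
or $0$ if $D\ge m$;
\STATE $a_i(r)\leftarrow\min\{2,\ 2(r_ib_i-\tau(r))_+/\varepsilon\}$ for
$i\in[m]$;
\RETURN $h(r):=H(a(r))$.
\end{algorithmic}
\end{algorithm}

\subsection{Width results}

\subsubsection{Committees and continuous exchange}

\begin{lemma}[Finite pool]\label{lem:pool}
For every $p$ and $\varepsilon>0$, the sets
$O_\theta:=\{r\in\Delta:s_p(\bl(\theta),r)<\varphi_p^*(r)+\varepsilon\}$,
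$\theta\in\cX$, are open in $\Delta$, and finitely many of them cover
$\Delta$.\inapp{app:upper}
\end{lemma}

The next lemma is the ranking case of the theorem of \citet{jiang2020}.
We include a version of their argument, with the lottery of
\citet{cheng2020}, to fix the constants. Sharper bounds are known
\citep{charikar2025}.

\begin{lemma}[Stable committee]\label{lem:committee}
For every pool $\cJ$ and real $t\ge1$, there is a committee of size at
most $\tfrac72t$ that no member of $\cJ$ beats on more than $7m/t$ tasks.
It can be computed from the loss vectors in time polynomial in $m$, $t$
and $|\cJ|$.\inapp{app:upper}
\end{lemma}

\noindent\textit{The two bounds do not depend on the size of the pool,
which may be exponential in $m$.}

\begin{lemma}[Continuous exchange]\label{lem:slots}
The map $H$ is continuous on $A_K$. For all $a\in A_K$, we have
$\bl(H(a))\le b$ and $\bl(H(a))\in Q^+$. If $a_i=2$, then
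$\ell_i(H(a))=c_i$.\inapp{app:upper}
\end{lemma}

\noindent\textit{A slot is rewritten only while no head reads it, as in
mode connectivity. The count $2K-1$ is the same as in the renaming
problem of distributed computing \citep{attiya1990}.}

Call $\theta\in\Theta_q$ \emph{covered} by a run of
Algorithm~\ref{alg:main} if $\bl(\theta)\ge c$ and $\theta$ beats $\cB$
on at most $D$ tasks. Every member of the pool is covered.

\begin{proposition}\label{prop:alg}
The output $h$ of Algorithm~\ref{alg:main} has target width at most
$14\sqrt m\,q$. It is computed exactly by a ReLU network with $O(m^2)$
hidden units and an affine output layer. For every $r\in\Delta$ and every
covered $\theta$,
\[
 \bl(h(r))\in Q^+,\qquad
 s_\infty(\bl(h(r)),r)\le s_\infty(\bl(\theta),r)+\varepsilon .
\]
\inapp{app:upper}
\end{proposition}

\subsubsection{The topological obstruction}

In the next lemma, $U_j$ will be the set of preferences at which the
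target contains features that solve the tasks in $S_j$. The set $F_i$
will be the set of preferences at which task $i$ has nontrivial accuracy.

\begin{lemma}[Sparse fixed point]\label{lem:fixed}
Let $k,D\ge1$ be integers with $kD<m$, and let $S_1,\dots,S_N\subset[m]$
have size at most $D$. Let $U_1,\dots,U_N$ be open in $\Delta$, with each
point in at most $k$ of them. For $i\in[m]$, let $F_i$ be closed with
$F_i\subset\bigcup_{j:\,i\in S_j}U_j$. Then some $r\in\Delta$ satisfies
\[
 |\supp r|\le k+1,\qquad r\notin F_i\quad\text{for all }i\in\supp r .
\]
If the $F_i$ cover $\Delta$, one can take $|\supp r|\le k$.\inapp{app:lower}
\end{lemma}

\noindent\textit{Thus some preference asks for only a few tasks and is
served on none of them. The lemma is a relative of the covering theorem
of \citet{kkm1929}.}

\medskip
We now construct regression tasks to which the lemma applies. Fix $q\ge2$
and $k,D\ge1$ with $kD<m$. Let $S_1,\dots,S_N$ be all the $D$-element
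subsets of $[m]$. Choose $q$-dimensional subspaces
$E_1,\dots,E_N\subset\R^n$, called \emph{blocks}, such that any $k+1$ of
them form a direct sum. For example, take $n=(k+1)q$ and
$E_j=(1,j,\dots,j^k)\otimes\R^q$. Let $P_j$ be the orthogonal projection
onto $E_j$, and put
\begin{equation}\label{eq:zeta}
 \zeta:=\min_{T\subset[N],\,|T|=k+1}\ \
 \min_{v\in\bigoplus_{j\in T}E_j,\ \norm v=1}\ \max_{j\in T}\norm{P_jv}
 \in(0,1].
\end{equation}
A network with first-layer weight matrix $A$ \emph{holds block $j$} if
$\norm{P_jv}<\zeta$ for every unit vector $v\in\ker A$.

For a large frequency $\omega$, define
\[
 \chi_j(x):=\operatorname{sgn}\cos\bigl(\omega^j\norm{P_jx}^2\bigr)\in\{\pm1\},
 \qquad \chi_T:=\prod_{j\in T}\chi_j ,
\]
where $\operatorname{sgn}0:=1$. Let $\E_0$ denote expectation for
independent $x\sim\mathcal N(0,I_n)$ and uniform $y\in\{\pm1\}$. The data
distribution of task $i$ has density
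\begin{equation}\label{eq:density}
 Z_i^{-1}\prod_{j:\,i\in S_j}\bigl(1+y\chi_j(x)\bigr)
\end{equation}
with respect to this law, where $Z_i$ is the normalizing constant. Its
expectation is denoted by $\E_i$, and its loss is
$\ell_i(\theta):=\E_i(g_i(x;\theta)-y)^2$. For task $i$, the label equals
$\chi_j(x)$ for every $j$ with $i\in S_j$, so any one of these blocks
determines it.

\begin{lemma}[Decorrelation]\label{lem:decor}
Let $\emptyset\ne T\subset[N]$. As $\omega\to\infty$,
$\E_0[g(x)\chi_T(x)]\to0$ uniformly over all measurable
$g\colon\R^n\to[-1,1]$ that are constant in the direction of some unit
vector $v$ with $\norm{P_{\max T}\,v}\ge\zeta$.\inapp{app:lower}
\end{lemma}

\begin{proposition}[Hard tasks]\label{prop:hard}
For every $\eta\in(0,1)$, one can choose $\omega$ and $L$ so that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item for each $j$, some $\theta_j\in\Theta_q$ has
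$\ell_i(\theta_j)\le\eta$ for $i\in S_j$ and $\ell_i(\theta_j)=1$ for
$i\notin S_j$;
\item holding a given block is an open condition on the parameters, and
a network of width less than $(k+1)q$ holds at most $k$ blocks;
\item a network of any width with $\ell_i\le1-\eta$ holds some block $j$
with $i\in S_j$.
\end{enumerate}
\inapp{app:lower}
\end{proposition}

\subsubsection{Width theorems}

\begin{theorem}[Square-root law]\label{thm:cheb}
For all $m\ge2$ and $\alpha\ge1$,
\[
 \lceil\sqrt m\,\rceil\ \le\ \kappa_\infty(m,\alpha)\ \le\ \min\{m,\,14\sqrt m\}.
\]
The lower bound holds for every base width $q\ge2$, with squared loss and
with $Q$ a Euclidean ball.\inapp{app:main}
\end{theorem}

\begin{theorem}[All weighted $p$-norms]\label{thm:lp}
Let $m\ge2$, $\alpha\ge1$ and $1\le p<\infty$. Put
$\gamma:=1-\alpha^{-p}$ and $M:=\min\{m,\sqrt{m/\gamma}\}$, with $M=m$
if $\gamma=0$. Then
\[
 \tfrac12M\ \le\ \kappa_p(m,\alpha)\ \le\ \min\{m,\,21M\}.
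\]
If $\gamma<1/(m-1)$, and in particular if $\alpha=1$, then
$\kappa_p(m,\alpha)=m$.\inapp{app:main}
\end{theorem}

Table~\ref{tab:summary} lists the main special cases.

\begin{table}[h]
\centering
\caption{The price of controllability.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Scalarization & Approximation ratio & Widening factor\\
\midrule
Chebyshev & any $\alpha\ge1$ & $\Theta(\sqrt m)$\\
Any finite $p$ & $\alpha=1$ & exactly $m$\\
Linear & $1+1/m\le\alpha\le2$ & $\Theta\bigl(\sqrt{m/(\alpha-1)}\bigr)$\\
Any $p$, two tasks & any $\alpha\ge1$ & exactly $2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the lower bounds]
The proofs restrict only the first layer of the generated network, so
extra depth, other continuous activations and nonlinear heads do not
help. The violation of~\eqref{eq:optimal} persists on a relatively open
set, and so occurs at strictly positive preferences. The constraint is
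not the cause either. With $Q=\R^m$, the same proof with support size
$k+1$ gives the lower bounds $\sqrt m-\tfrac12$ for $p=\infty$, and $m$
for finite $p$ and $\alpha=1$.
\end{remark}

\begin{remark}[Counting weights instead of width]
Replace the blocks by disjoint groups of $q$ uniform bits, and $\chi_j$
by the $\pm1$-valued parity of group $j$. Say that a network holds block
$j$ if every bit of that group has a nonzero outgoing weight. If it does
not, then $\E_0[g\chi_T]=0$ for every function $g$ of its outputs and
every $T\ni j$. Hence (b) and (c) of Proposition~\ref{prop:hard} hold
with the number of nonzero weights in place of the width. Part (a) holds
with three hidden layers and $O(q+D)$ nonzero weights, since parity is a
piecewise affine function of the sum of the bits with $q$ pieces. Taking
$q\ge m$ shows that the lower bounds also hold, up to constants, for the
number of nonzero weights at constant depth.
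\end{remark}

\section{Controllable Pareto front learning from sampled preferences}
\label{sec:train}

\subsection{Training with a non-convex solver}

Lemma~\ref{lem:pool} uses nearly optimal networks, which one cannot
expect to compute. Algorithm~\ref{alg:main}, however, accepts any feasible
pool. Let $\mathcal A$ be a possibly randomized method that receives a
preference and returns a member of $\cX$. Let $\nu$ be any distribution
on $\Delta$.

\begin{theorem}[Matching retraining]\label{thm:train}
Let $\delta,\beta\in(0,1)$ and $\bar m:=m+\lfloor7\sqrt m\rfloor$. Run
$\mathcal A$ independently on $R$ independent preferences from $\nu$,
where
\[
 R\ge\bar m+\frac{\bar m\ln R+\ln(1/\beta)}{\delta},
\]
and apply Algorithm~\ref{alg:main} to the resulting pool. Then
$\bl(h(r))\in Q^+$ for all $r\in\Delta$. With probability at least
$1-\beta$ over the pool, a fresh preference $r\sim\nu$ and a fresh run of
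$\mathcal A$ satisfy
\[
 \Pr\bigl[s_\infty(\bl(h(r)),r)\le
 s_\infty(\bl(\mathcal A(r)),r)+\varepsilon\bigr]\ge1-\delta .
\]
\inapp{app:train}
\end{theorem}

Thus $R=O((m\log(m/\delta)+\log(1/\beta))/\delta)$ runs suffice,
independently of $\varepsilon$ and of the size of the target network.
The proof uses the sample compression argument of
\citet{littlestone1986}.

\subsection{Width needed for most preferences}

Theorem~\ref{thm:cheb} leaves open whether a narrower target could
succeed on most preferences. We rule this out when the hypernetwork ends
in an affine layer applied to polynomially many features. Hyper-MLP and
HyperTrans both end in such a layer, and with $d$ features their values
lie in an affine subspace of dimension at most $d$. Write
$r_{(1)}\ge\dots\ge r_{(m)}$ for the sorted coordinates of $r$.

\begin{theorem}[Typical preferences]\label{thm:typical}
Let $q\ge2$, let $1\le k\le m/4$ be an integer, and let
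$D:=\lfloor m/(4k)\rfloor$ and $\eta\in(0,1)$. There is an instance with
$Q=\R^m$ and
\[
 \varphi^*_\infty(r)\le\max\{\eta\,r_{(1)},\,r_{(D+1)}\}
 \qquad\text{for all }r\in\Delta
\]
that has the following property. Let $W<(k+1)q$, and let
$h\colon\Delta\to\Theta_W$ be measurable with values in an affine subspace
of dimension $d$. For every permutation-invariant distribution $\nu$ on
$\Delta$,
\[
 \Pr_{r\sim\nu}\bigl[s_\infty(\bl(h(r)),r)<(1-\eta)\,r_{(\lceil D/2\rceil)}\bigr]
 \le\bigl(2(d+1)(k+1)\bigr)^k\,2^{-D}.
\]
\inapp{app:train}
\end{theorem}

The right side is at most $2^{-D/2}$ whenever
$k\le\frac14\sqrt{m/\log_2(m(d+1))}$. For example, let $r$ put equal
weight on $D$ random tasks. Outside an event of this probability, $h(r)$
is worse than the optimum by a factor of at least $(1-\eta)/\eta$. By
comparison, Algorithm~\ref{alg:main} serves all preferences with
$d=O(m^2)$ and widening factor $14\sqrt m$.

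\section{Conclusion}\label{sec:conclusion}

\textit{Summary of results.}
Continuous control of a constrained Pareto front costs a worst-case
width factor of $\Theta(\sqrt m)$ under Chebyshev scalarization and
exactly $m$ under linear scalarization. The Chebyshev bound is attained
by a hypernetwork that stores $m+O(\sqrt m)$ networks and is feasible at
every preference.

\textit{The source of the square root.}
Both proofs balance the same two quantities. With $k$ permanent trunks,
$O(m/k)$ tasks need a specialist at any one preference. Conversely, if
each trunk solves $k$ tasks and $k^2<m$, a target that holds $k$ trunks
always neglects some task. Continuity then forces a preference supported
on at most $k$ tasks, all of them neglected.

\textit{Limitations and future work.}
The constants are not sharp, and $14\sqrt m$ improves on $m$ only for
$m>196$. The lower bounds are worst-case statements with task-specific
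input distributions, so they do not predict the price on a given dataset.
Theorem~\ref{thm:train} concerns our construction. It does not establish
convergence of the end-to-end scheme of \citet{hoang2026}. Whether
gradient training can find a comparable hypernetwork at target width
$O(\sqrt m\,q)$ remains open.

\appendix
\section{Full proofs for Sections~\ref{sec:width} and~\ref{sec:train}}
\label{app:proofs}

\subsection{The construction (Lemmas~\ref{lem:pool}--\ref{lem:slots},
Proposition~\ref{prop:alg})}\label{app:upper}

\noindent\textbf{Lemma~\ref{lem:pool}} \textit{(Finite pool).}

\noindent\textit{Role: reduces both width theorems to a finite set of networks.}

\begin{proof}
Fix $r^0\in\Delta$ and $t\in(0,1)$. All $r\in\Delta$ near $r^0$ satisfy
$r\ge(1-t)r^0$, and hence $\varphi_p^*(r)\ge(1-t)\varphi_p^*(r^0)$. So
$\varphi_p^*$ is lower semicontinuous, and each $O_\theta$ is open. These
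sets cover $\Delta$ by~\eqref{eq:value} and~\ref{A3}, and $\Delta$ is
compact.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:committee}} \textit{(Stable committee).}

\noindent\textit{Role: bounds the number of tasks that need a specialist.}

\begin{proof}
\textit{Step 1: a lottery.}
Fix $I\subset[m]$ and an integer $k\ge1$. Consider the zero-sum game in
which a defender chooses $C\in\cJ^k$ and an attacker chooses
$\theta\in\cJ$. The attacker receives the number of tasks in $I$ on which
$\theta$ beats $C$. Against a mixed strategy of the attacker, let the
defender draw $k$ independent samples from that strategy. On each task,
the attacker's draw is strictly best among the $k+1$ draws with
probability at most $1/(k+1)$. By the minimax theorem, there is a random
$C$ such that, with $b_i(C):=\min_{\theta'\in C}\ell_i(\theta')$,
\begin{equation}\label{eq:lottery}
 \sum_{i\in I}\Pr[\ell_i(\theta)<b_i(C)]\le\frac{|I|}{k+1}
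 \qquad\text{for all }\theta\in\cJ .
\end{equation}

\textit{Step 2: rounding.}
Let $\mu_i$ be a median of $b_i(C)$. If $\ell_i(\theta)<\mu_i$, the $i$-th
term of~\eqref{eq:lottery} is at least $1/2$. For each $\theta$, this
happens on at most $2|I|/(k+1)$ tasks. Since
$\Pr[b_i(C)\le\mu_i]\ge1/2$, some realization of $C$ has
$b_i(C)\le\mu_i$ on at least half of $I$. Call these tasks settled. Each
$\theta\in\cJ$ beats this realization on at most $2|I|/(k+1)$ settled
tasks.

\textit{Step 3: iteration.}
In round $l=0,1,\dots$, apply Step~2 to the set $I_l$ of unsettled tasks
with $k_l=\lfloor t2^{-l/2}\rfloor$. Then $|I_l|\le m2^{-l}$. Stop at the
first $l$ with $k_l=0$. For that $l$, the bound $2|I_l|/(k_l+1)$ trivially
accounts for all remaining tasks. The union of the chosen tuples is
nonempty and has size at most $\sum_lt2^{-l/2}=(2+\sqrt2)t<\frac72t$.
Each $\theta\in\cJ$ beats it on at most
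\[
 \sum_{l\ge0}\frac{2m2^{-l}}{t2^{-l/2}}=\frac{2(2+\sqrt2)m}{t}<\frac{7m}{t}
\]
tasks.

\textit{Step 4: computation.}
In Step~1, the expected payoff conditional on some entries of $C$ is an
explicit sum over $I\times\cJ$. The method of conditional expectations
therefore finds, in polynomial time, a response with payoff at most
$|I|/(k+1)$. Run multiplicative weights for the attacker against these
responses \citep{freund1999}. After $O(k^2\log(2|\cJ|))$ rounds, the
uniform distribution on the responses satisfies~\eqref{eq:lottery} with
an extra factor $1.02$. This suffices because $2.04(2+\sqrt2)<7$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:slots}} \textit{(Continuous exchange).}

\noindent\textit{Role: turns a continuous control vector into a feasible hypernetwork.}

\begin{proof}
Continuity follows from the defining formulas.

If $i<i'$ and $a_{i'}>1$, then $\xi_{i'}\ge\xi_i+1$. The numbers
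$2\xi_i-1$ and $2\xi_{i'}-1$ then cannot both be at distance less than $1$
from $j$. So for each slot $j$, at most one $u_{ij}$ is positive. If
$w_{ij}>0$, then $u_{ij}>1/4$, and slot $j$ is exactly the trunk of
$\theta^i$.

Write $2\xi_i-1=j_0+f$ with $j_0\in\mathbb Z$ and $f\in[0,1)$. The
quantity $(1-|2\xi_i-1-j|)_+$ equals $1-f$ at $j_0$, equals $f$ at
$j_0+1$, and vanishes at other integers. The function
$\psi(u)=\min\{1,(2u-\frac12)_+\}$ is nondecreasing, with $\psi(0)=0$ and
$\psi(f)+\psi(1-f)=1$. Hence $w_i:=\sum_jw_{ij}\le1$. If $a_i=2$, then
$(a_i-1)_+=1$ and $1\le2\xi_i-1\le2K-1$, so $w_i=1$.

Head $i$ therefore outputs
$(1-w_i)g_i(\cdot\,;\theta')+w_ig_i(\cdot\,;\theta^i)$, where
$\theta'\in\cB$ attains $b_i$. By~\ref{A1}, its loss is at most
$(1-w_i)b_i+w_ic_i\le b_i$, and it equals $c_i$ when $w_i=1$. Finally,
$b\le\bl(\theta)\in Q^+$ for any $\theta\in\cB$, so $\bl(H(a))\in Q^+$.
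\end{proof}

\noindent\textbf{Proposition~\ref{prop:alg}}
\textit{(Guarantee for Algorithm~\ref{alg:main}).}

\noindent\textit{Role: used in Theorems~\ref{thm:cheb} and~\ref{thm:train}.}

\begin{proof}
At most $D$ of the numbers $r_ib_i$ exceed $\tau(r)$, so $a(r)\in A_D$.
Lemma~\ref{lem:slots} gives feasibility. The width bound follows from
$|\cB|+2D-1\le14\sqrt m$.

Let $\theta$ be covered. If $D<m$, then among $D+1$ tasks with the largest
$r_ib_i$, at least one has $\ell_i(\theta)\ge b_i$. Hence
$s_\infty(\bl(\theta),r)\ge\tau(r)$, which is also true when $D\ge m$.
Now fix a task $i$. If $a_i(r)=2$, then
$r_i\ell_i(h(r))=r_ic_i\le r_i\ell_i(\theta)$. Otherwise,
$r_i\ell_i(h(r))\le r_ib_i<\tau(r)+\varepsilon$. Both bounds are at most
$s_\infty(\bl(\theta),r)+\varepsilon$.

The minimum or maximum of two numbers takes $O(1)$ ReLU units. A sorting
network with $m$ layers of $O(m)$ comparisons thus computes $\tau(r)$, and
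then $a(r)$, with $O(m^2)$ units. Another $O(mD)$ units compute all the
numbers $\min\{1,4u_{ij}\}$ and $w_{ij}$. The parameters $H(a)$ are an
affine function of these numbers.
\end{proof}

\subsection{The obstruction (Lemmas~\ref{lem:fixed} and~\ref{lem:decor},
Proposition~\ref{prop:hard})}\label{app:lower}

\noindent\textbf{Lemma~\ref{lem:fixed}} \textit{(Sparse fixed point).}

\noindent\textit{Role: finds the preference at which a narrow target fails.}

\begin{proof}
Use the convention $\dist(r,\emptyset)=\infty$. By compactness of the
$F_i$, there is $\lambda>0$ such that each $r\in F_i$ has
$\dist(r,\Delta\setminus U_j)\ge\lambda$ for some $j$ with $i\in S_j$.
The functions
\[
 f_j(r):=\min\{1,\dist(r,\Delta\setminus U_j)/\lambda\}
\]
are continuous, and at most $k$ of them are positive at any point.

For each $T\subset[N]$ with $|T|\le k$, choose a task
$\iota(T)\notin\bigcup_{j\in T}S_j$. This is possible because $kD<m$. For
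$t\in[0,1)$, let $T_t(r):=\{j:f_j(r)>t\}$. With $e_1,\dots,e_m$ the
vertices of $\Delta$, define
\[
 \Psi(r):=\int_0^1e_{\iota(T_t(r))}\,dt\in\Delta .
\]
This is the level-set interpolation of \citet{lovasz1983}. The sets
$T_t(r)$ and $T_t(r')$ differ on a set of $t$ of measure at most
$\sum_j|f_j(r)-f_j(r')|$, so $\Psi$ is continuous. By Brouwer's theorem,
it has a fixed point $r$.

The sets $T_t(r)$ are nested and have size at most $k$. There are thus at
most $k+1$ distinct ones, and $|\supp r|\le k+1$. If $r$ belongs to some
$F_i$, then some $f_j(r)$ equals $1$. The empty set then does not occur,
and $|\supp r|\le k$.

Finally, let $i\in\supp r$, so that $i=\iota(T_t(r))$ for some $t<1$. If
$r\in F_i$, some $j$ with $i\in S_j$ has $f_j(r)=1$ and belongs to
$T_t(r)$. This contradicts the choice of $\iota$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:decor}} \textit{(Decorrelation).}

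\noindent\textit{Role: shows that incomplete blocks, even in combination,
do not predict the label.}

\begin{proof}
\textit{Step 1: one quadratic phase.}
Let $\Lambda$ be a symmetric matrix. Write $x=x_\perp+tv$ with
$x_\perp\perp v$, and let $x'=x_\perp+t'v$, where $t'$ is an independent
standard Gaussian. Since $g$ depends only on $x_\perp$, the
Cauchy--Schwarz inequality gives
\[
 \bigl|\E_0[g\,e^{\mathrm i x^\top\Lambda x}]\bigr|^2
 \le\E\bigl|\E[e^{\mathrm i x^\top\Lambda x}\mid x_\perp]\bigr|^2
 =\E\,e^{\mathrm i(t-t')\langle\Lambda v,\,x+x'\rangle}.
\]
The variable $t-t'$ has variance $2$ and is independent of $x+x'$, whose
covariance is $4I-2vv^\top\succeq2I$. For independent centered Gaussians
$X$ and $Y$, we have
$\E e^{\mathrm iXY}=(1+\operatorname{Var}X\operatorname{Var}Y)^{-1/2}$.
Therefore
\begin{equation}\label{eq:phase}
 \bigl|\E_0[g\,e^{\mathrm i x^\top\Lambda x}]\bigr|
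 \le(1+4\norm{\Lambda v}^2)^{-1/4}.
\end{equation}

\textit{Step 2: square waves.}
Given $\varepsilon'>0$, choose a Fej\'er mean $f$ of
$\operatorname{sgn}\cos$ whose mean absolute error over a period is less
than $\varepsilon'$. It is a trigonometric polynomial with $|f|\le1$ and
no constant term. Each $\norm{P_lx}^2$ has a density. The
Riemann--Lebesgue lemma for bounded periodic functions therefore gives
\[
 \E_0\bigl|\chi_l(x)-f(\omega^l\norm{P_lx}^2)\bigr|<\varepsilon'
 \qquad\text{for all large }\omega .
\]
Replacing $\chi_T$ by $\prod_{l\in T}f(\omega^l\norm{P_lx}^2)$ then
changes $\E_0[g\chi_T]$ by at most $|T|\varepsilon'$.

This product is a finite linear combination, with coefficients
independent of $\omega$, of functions $e^{\mathrm ix^\top\Lambda x}$. Here
$\Lambda=\sum_{l\in T}n_l\omega^lP_l$, and the $n_l$ are nonzero integers
bounded by the degree of $f$. With $j=\max T$, we have
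$\norm{\Lambda v}\ge\zeta\omega^j-O(\omega^{j-1})$ uniformly in $v$.
By~\eqref{eq:phase}, every term tends to zero uniformly. Since
$\varepsilon'$ is arbitrary, the lemma follows.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:hard}} \textit{(Hard tasks).}

\noindent\textit{Role: used in all three lower bounds.}

\begin{proof}
By Lemma~\ref{lem:decor}, fix $\omega$ so that every expectation in that
lemma, for every nonempty $T$, has absolute value less than
$2^{-N}\eta/4$. Put $G_i:=\{j:i\in S_j\}$. Expanding~\eqref{eq:density}
and averaging over $y$ gives, for bounded $g$,
\begin{equation}\label{eq:expand}
 Z_i=\sum_{T\subset G_i,\ |T|\text{ even}}\E_0\chi_T,\qquad
 \E_i[y\,g(x)]=Z_i^{-1}\sum_{T\subset G_i,\ |T|\text{ odd}}\E_0[g\chi_T].
\end{equation}
The empty set contributes $1$ to $Z_i$. Lemma~\ref{lem:decor} applies to
the other terms with $g\equiv1$ and $v\in E_{\max T}$. Hence $Z_i\ge1/2$.

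\textit{Proof of (a).}
The function $\chi_j$ is a bounded function of the $q$ coordinates of
$P_jx$ in an orthonormal basis of $E_j$. Choose a cube in these
coordinates with Gaussian measure close to one, and approximate the
function there using Lemma~\ref{lem:uat}. Absorb the coordinate map into
the first layer. Clip the output to $[-1,1]$ with one more layer, using
$t\mapsto(t+1)_+-(t-1)_+-1$. The Gaussian density is bounded, so in this
way we obtain a network $g$ of width $q$ with
$\E_0(g-\chi_j)^2\le2^{-N-1}\eta$.

For $i\in S_j$, the density~\eqref{eq:density} is at most $2^{N+1}$ and
vanishes unless $y=\chi_j(x)$. Hence $\E_i(g-y)^2\le\eta$. Let the heads
in $S_j$ output $g$, and let the other heads output $0$, which has loss
$1$. Hidden activations are nonnegative, so identity layers can be added
to give all $N$ networks a common depth $L$.

\textit{Proof of (b).}
A network fails to hold block $j$ exactly when some unit vector $v$
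satisfies $Av=0$ and $\norm{P_jv}\ge\zeta$. By compactness of the unit
sphere, this is a closed condition on $A$. Suppose that $A$ has fewer than
$(k+1)q$ rows and that $|T|=k+1$. Then $\bigoplus_{j\in T}E_j$ contains a
unit vector of $\ker A$. By~\eqref{eq:zeta}, some block in $T$ is not held.

\textit{Proof of (c).}
Suppose that $\theta$ holds no block in $G_i$, and let $g$ be
$g_i(\cdot\,;\theta)$ clipped to $[-1,1]$. For every nonempty
$T\subset G_i$, there is a unit vector $v\in\ker A$ with
$\norm{P_{\max T}\,v}\ge\zeta$, and $g$ is constant in the direction $v$.
By~\eqref{eq:expand} and the choice of $\omega$, $\E_i[yg]<\eta/2$.
Clipping does not increase the loss, so
$\ell_i(\theta)\ge\E_i(g-y)^2\ge1-2\E_i[yg]>1-\eta$.
\end{proof}

\subsection{The width laws: proofs of Theorems~\ref{thm:cheb}
and~\ref{thm:lp}}\label{app:main}

\begin{proof}[Proof of the upper bounds]
Fix an instance and $\varepsilon>0$. By Lemma~\ref{lem:pool}, choose a
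pool $\cJ\subset\cX$ whose sets $O_\theta$ cover $\Delta$.

\textit{The bound $m$.}
Place the $m$ specialists side by side, with each head reading its own
specialist. This network has loss vector $c$, and $c\le\bl(\theta)$ for
all $\theta\in\cJ$. The constant hypernetwork is therefore
$(1,\varepsilon)$-optimal for every $p$.

\textit{Chebyshev scalarization.}
By Proposition~\ref{prop:alg}, Algorithm~\ref{alg:main} returns a
$(1,2\varepsilon)$-optimal hypernetwork with target width at most
$14\sqrt m\,q$.

\textit{Finite $p$ and $\gamma>0$.}
Apply Lemma~\ref{lem:committee} with $t=3\sqrt{m/\gamma}$. Let
$(\mu_\theta)_{\theta\in\cJ}$ be a continuous partition of unity on
$\Delta$, with $\mu_\theta=0$ outside $O_\theta$. Define
\[
 \pi_i(r):=\sum_{\theta\in\cJ:\ \ell_i(\theta)<b_i}\mu_\theta(r),\qquad
 a_i(r):=\min\{2,\,2\pi_i(r)/\gamma\}.
\]
The committee property gives $\sum_i\pi_i(r)\le7m/t$. Hence $a(r)\in A_K$
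for $K=\lceil14m/(t\gamma)\rceil$. By Lemma~\ref{lem:slots},
$h(r):=H(a(r))$ is continuous and feasible. Its widening factor is at most
\[
 \frac72t+\frac{28m}{t\gamma}+1
 =\Bigl(\frac{21}2+\frac{28}3\Bigr)\sqrt{m/\gamma}+1\le21\sqrt{m/\gamma}.
\]
Put $Y_i:=\sum_\theta\mu_\theta(r)\ell_i(\theta)^p$. If
$\pi_i(r)\ge\gamma$, then $\ell_i(h(r))=c_i$ and $c_i^p\le Y_i$.
Otherwise, $\ell_i(h(r))\le b_i$ and
$Y_i\ge(1-\gamma)b_i^p=\alpha^{-p}b_i^p$. In both cases
$(\ell_i(h(r)))_+^p\le\alpha^pY_i$. Multiplying by $r_i^p$ and summing,
\[
 s_p(\bl(h(r)),r)^p
 \le\alpha^p\sum_\theta\mu_\theta(r)\,s_p(\bl(\theta),r)^p
 \le\alpha^p\bigl(\varphi_p^*(r)+\varepsilon\bigr)^p .
\]
So $h$ is $(\alpha,\alpha\varepsilon)$-optimal. Since $\varepsilon$ is
arbitrary, all the upper bounds follow.
\end{proof}

\begin{proof}[Proof of the lower bounds]
\textit{Step 1: a neglected preference.}
Let $1\le D\le k$ and $kD<m$. Take the tasks of
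Proposition~\ref{prop:hard} with $\eta\le1/(4m)$, and let $Q$ be the
closed ball of radius $(1-\eta)\sqrt m$ about the origin. Each $\theta_j$
is feasible, because
\[
 \norm{\bl(\theta_j)}^2\le m-D(1-\eta^2)\le m-\tfrac12\le(1-\eta)^2m .
\]
Let $h$ be a hypernetwork with target width less than $(k+1)q$ that is
feasible at every preference. Put
\[
 U_j:=\{r:h(r)\text{ holds block }j\},\qquad
 F_i:=\{r:\ell_i(h(r))\le1-\eta\}.
\]
The losses are lower semicontinuous by Fatou's lemma, so the $F_i$ are
closed. A nonnegative vector in $Q^+$ lies in $Q$, and thus has a
coordinate at most $1-\eta$. Hence the $F_i$ cover $\Delta$. Parts (b)
and (c) of Proposition~\ref{prop:hard} give the remaining hypotheses of
Lemma~\ref{lem:fixed}. We obtain $r\in\Delta$ with $|\supp r|\le k$ and
$\ell_i(h(r))>1-\eta$ on $\supp r$. Consequently,
\begin{equation}\label{eq:bad}
 s_p(\bl(h(r)),r)>(1-\eta)\norm r_p,\qquad \norm r_p\ge1/k .
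\end{equation}
Let $S_j$ consist of the indices of $D$ largest coordinates of $r$.

\textit{Step 2: Chebyshev scalarization.}
Choose $k=D=\lceil\sqrt m\,\rceil-1$, so that $k\ge1$ and $k^2<m$. Then
$\supp r\subset S_j$, and $\theta_j$ shows that
$\varphi^*_\infty(r)\le\eta\norm r_\infty$. If also
$\eta\le1/(2+2\alpha)$, then~\eqref{eq:bad} gives
\[
 s_\infty(\bl(h(r)),r)>\alpha\varphi^*_\infty(r)+\frac1{2k}.
\]
No hypernetwork with target width less than $(k+1)q$ is
$(\alpha,1/(2k))$-optimal. Hence
$\kappa_\infty(m,\alpha)\ge k+1=\lceil\sqrt m\,\rceil$.

\textit{Step 3: finite $p$.}
Suppose that $D/k>\gamma$. The coordinates in $S_j$ carry at least a
fraction $D/k$ of $\sum_ir_i^p$, so
\[
 \varphi_p^*(r)\le(1-D/k+\eta)^{1/p}\norm r_p .
\]
Since $\alpha^p(1-D/k)<1$, we can choose $\eta$ in advance so that
$\varepsilon_0:=1-\eta-\alpha(1-D/k+\eta)^{1/p}$ is positive.
By~\eqref{eq:bad}, $h$ is not $(\alpha,\varepsilon_0/k)$-optimal. Hence
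$\kappa_p(m,\alpha)\ge k+1$.

If $\gamma<1/(m-1)$, take $k=m-1$ and $D=1$ to obtain
$\kappa_p(m,\alpha)\ge m$. In general, the bound $M/2$ is trivial when
$M<2$. When $M\ge2$, take $k=\lfloor M/2\rfloor$ and
$D=\lfloor\gamma k\rfloor+1$. Then $\gamma k<D\le k$ and
$kD\le\gamma k^2+k\le m/4+m/2<m$. Therefore
$\kappa_p(m,\alpha)\ge k+1>M/2$.
\end{proof}

\subsection{Sampled preferences: proofs of Theorems~\ref{thm:train}
and~\ref{thm:typical}}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Feasibility follows from Proposition~\ref{prop:alg}. The $R$ trained
networks are independent and identically distributed. A tuple in
$[R]^{\bar m}$ lists a possible committee, with repetitions allowed,
followed by $m$ possible specialists. The listed networks determine
vectors $b$ and $c$ by~\eqref{eq:bc}, and hence a set of covered networks.

Fix a tuple and condition on its networks. If a fresh output of
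$\mathcal A$ is uncovered with probability greater than $\delta$, then the
remaining networks are all covered with probability at most
$e^{-\delta(R-\bar m)}$. There are $R^{\bar m}$ tuples, and
$R^{\bar m}e^{-\delta(R-\bar m)}\le\beta$. So with probability at least
$1-\beta$, every tuple that covers the whole pool covers a fresh output
with probability at least $1-\delta$. The tuple chosen by
Algorithm~\ref{alg:main} covers the whole pool.
Proposition~\ref{prop:alg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Use Proposition~\ref{prop:hard} with mutually orthogonal blocks in
$\R^{Nq}$. Then $\zeta^2=1/(k+1)\le1/2$. Part (a), applied to the $D$
largest coordinates of $r$, gives the bound on $\varphi^*_\infty$.

The first-layer matrices generated by $h$ lie in the span of $d+1$
matrices. Their rows therefore lie in one subspace $V$ with
$\dim V\le(d+1)W$. Let $\Pi$ be the orthogonal projection onto $V$.
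Suppose that some $h(r)$ holds block $j$. The kernel of its first layer
contains $V^\perp$, so $\norm{P_j(I-\Pi)}_{\mathrm{op}}\le\zeta$ and
\[
 \operatorname{tr}(P_j\Pi)=q-\norm{P_j(I-\Pi)}_F^2\ge q(1-\zeta^2)\ge q/2 .
\]
Since $\sum_j\operatorname{tr}(P_j\Pi)=\dim V$, fewer than
$N_0:=2(d+1)(k+1)$ blocks are ever held. By part (b), the set of blocks
held by $h(r)$ takes at most $N_0^k$ values. For each value, part (c)
confines the tasks with loss at most $1-\eta$ to a fixed set of size at
most $kD\le m/4$.

Let $t=\lceil D/2\rceil$. With ties broken uniformly at random, the
indices of the $t$ largest coordinates of $r\sim\nu$ form a uniformly
random $t$-element subset of $[m]$. If
$s_\infty(\bl(h(r)),r)<(1-\eta)r_{(t)}$, all these tasks have loss below
$1-\eta$. They then lie in one of at most $N_0^k$ fixed sets of size at
most $m/4$. This has probability at most $N_0^k4^{-t}\le N_0^k2^{-D}$.
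\end{proof}

\end{document}
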